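# Functionals and Portfolios of Large Spot Volatility Matrices: Minimax Rates under Time-Varying Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

A large spot volatility matrix is usually estimated in order to evaluate a risk measure or to choose a portfolio. We find the minimax rates of both tasks for noisy and asynchronous prices. Suppose that each of $p$ assets trades about $n$ times on a grid of $m$ time stamps, that the noise is exogenous and of constant size, and that volatility has Hölder exponent $1/2$. The matrix divided by $p$ can be estimated at the rate $n^{-1/8}$ and no faster. For its nonlinear functionals of smoothness $s$, the minimax rate is $\min\{m,\sqrt{np}\}^{-1/4}+n^{-s/8}$, without any factor or sparsity restriction. It is attained by a Taylor expansion in which estimates at different bandwidths are multiplied along a hyperbolic cross. In a strict factor model with time-varying loadings and $p\ge n^{1/6}$, the minimax excess variance of a portfolio has order $(p\sqrt n)^{-1/2}+(np)^{-1/3}+m^{-1}$. The oracle minimum variance is therefore asymptotically attainable if and only if $p=o(\sqrt n)$. Beyond this point, diversification reduces variance at best like $p^{-1/3}$, rather than $p^{-1}$. The theorems cover shrinking noise and all Hölder exponents up to $1/2$.

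## 1 Introduction

High-frequency prices allow volatility to be measured at a single instant. For one asset observed $n$ times with microstructure noise, the benchmark rate is $n^{-\delta/(4\delta+2)}$ when volatility has Hölder exponent $\delta$ (Munk and Schmidt-Hieber, 2010). This equals $n^{-1/8}$ at $\delta=1/2$; see Bibinger et al. (2019) for a fixed number of assets.

For a large number $p$ of assets, the usual framework is the time-varying factor model
$$dX_t=\mu_t\,dt+\Lambda(t)\,dF_t+\sigma^U_t\,dW^U_t. \tag{1.1}$$
Kong (2018) estimates its spot volatility matrix from synchronous noise-free prices, by localising the POET method of Fan, Liao and Mincheva (2013). Chen, Mykland and Zhang (2020) allow for noise and asynchronicity. Li, Linton and Zhang (2024), the starting point of this paper, obtain uniform rates under very general noise. For noise of constant size, their rate is close to $n^{-1/12}$ when $\delta$ is close to $1/2$.

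The matrix is rarely the final object of interest. Li, Linton and Zhang (2024) use its eigenvalues in their application and propose its inverse for portfolio selection. Plug-in bounds for such uses inherit the error of the matrix and do not improve with $p$. The theory of nonlinear volatility functionals has mainly kept the dimension fixed (Jacod and Rosenbaum, 2013; Aït-Sahalia and Xiu, 2019; Chen, 2018). Work on large minimum-variance portfolios has mainly targeted a covariance matrix that is constant, or averaged, over the estimation period (Cai et al., 2020; Ding, Li and Zheng, 2021; Chang et al., 2026). To our knowledge, the best possible accuracy of either task has not been determined when the loadings move.

Our first theorem gives the minimax rate for the class of all functionals of a given smoothness. The rate improves with $p$. We also find exactly how much smoothness is needed to obtain the full improvement. The closest precedent is due to Bibinger et al. (2014), who show in fixed dimension that an efficient variance is proportional to $p^{-1/2}$ under perfect correlation. For a linear functional, such as the variance of a given index, a gain of this kind comes from averaging the noise. A nonlinear functional also depends on $p$ unknown loading processes, and it has to be estimated at a time resolution at which none of them can be recovered.

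We start from Taylor expansion with sample splitting (Nemirovski, 2000; Koltchinskii and Li, 2023). With a single bandwidth, its higher-order terms are either too biased or too noisy. We resolve this by multiplying estimates at different bandwidths, subject to a bound on the product of their noise-to-signal ratios. The algebraic device is that of Smolyak (1963), and related truncations appear in Robins et al. (2008) and Haji-Ali, Nobile and Tempone (2016).

Our second theorem gives the minimax excess variance of a portfolio in model (1.1). An investor who knows the current loadings can reduce variance to order $1/p$. An investor who has to learn them cannot keep up once $p$ exceeds an explicit threshold. We identify this threshold and the optimal rate on both sides of it.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A and B. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_s$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|_{L^\nu}$ for moment norms. The vector of ones is $\mathbf 1$, and $\iota=\mathbf 1/\sqrt p$.

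## 2 Model and methodology

### 2.1 Microstructure noise and trading times

On a filtered space with filtration $(\mathcal F_t)$, let $dX_t=\mu_tdt+\sigma_tdW_t$ be a $p$-dimensional Brownian semimartingale with spot volatility matrix $\Sigma(t)=\sigma_t\sigma_t^\top$. The sample covers $[0,1]$, and we are interested in the current value
$$A=\Sigma(1)/p .$$
Trades may occur at the times $j/m$, $j=1,\dots,m$. We observe the indicator $I_{ij}$ that asset $i$ trades at stamp $j$ and, if $I_{ij}=1$, the price
$$Y_{ij}=X_{i,j/m}+\varepsilon_{ij}.$$
As in Lo and MacKinlay (1990), trades occur independently, with probabilities $\pi_{ij}\ge n/m$. The case $m=n$ is synchronous trading. The noise has size $\eta=n^{-\beta}$, where $0\le\beta<1/2$, and volatility has Hölder exponent $0<\delta\le1/2$. Define
$$\gamma=\frac{\delta}{2\delta+1},\qquad K_0=n^{1/2+\beta},\qquad K=\min\{m,\sqrt p\,K_0\}. \tag{2.1}$$
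Noise overtakes the returns of one asset at frequency $K_0$, and $K$ is the corresponding frequency for the panel.

### 2.2 Spot volatility matrix estimates at several bandwidths

Fix an integer $D$ and divide the stamps $j>m/2$ into $D$ classes according to their residue modulo $D$. Let $Y^-_{ij}$ be the last price of asset $i$ observed before $j$ in the class of $j$, or zero if there is none. For $j>3m/4$, put
$$Z_{ij}=Y^-_{ij}+\omega_{ij}(Y_{ij}-Y^-_{ij}),\qquad \omega_{ij}=I_{ij}/\pi_{ij}. \tag{2.2}$$
The vector $Z_j$ is unbiased for $X_{j/m}$, even when most assets do not trade at $j$. Kong, Wu and Ye (2024) use a related inverse weighting to correct co-volatilities for staleness.

Next we pre-average, following Jacod et al. (2009). Cut the last $2MN$ stamps of a class into $N$ consecutive groups. If group $a$ consists of $j_1<\dots<j_{2M}$, set
$$\bar Z_a=\frac1M\sum_{v=1}^M(Z_{j_{M+v}}-Z_{j_v}),\qquad g_a=\frac1M\sum_{v=1}^M 1_{(j_v/m,\;j_{M+v}/m]} .$$
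Let $\bar Z'_a$ and $g'_a$ come from a second class, and let $\vartheta=\int g_ag'_a\,dt$, which does not depend on $a$. This pair of classes gives the estimate
$$\widehat A(M,N)=\frac1{2pN\vartheta}\sum_{a=1}^N\big(\bar Z_a\bar Z_a'^\top+\bar Z'_a\bar Z_a^\top\big). \tag{2.3}$$
For $l=0,\dots,J$, where $J=\lfloor\log_2(K/K_0)\rfloor$, the *level-$l$ estimate* $\widehat A_l$ uses
$$M_l=\lceil m/(2^lK_0)\rceil,\qquad N_l=\lceil (M_l/m)^{-2\gamma}\rceil .$$
The error that it inherits from the price path has order $r_l=(2^lK_0)^{-\gamma}$. Its pre-averaged returns have a noise-to-signal ratio of order $2^l$. Note that $2^J\le\sqrt p$.

### 2.3 Estimation of functionals

Let $\mathcal B$ be the set of positive semidefinite $p\times p$ matrices with trace at most $C_0$, the constant of Assumption 1 below. For $s>1$, put $Q=\lceil s\rceil-1$. The class $\mathcal C^s$ consists of the real functions $f$ on symmetric matrices that are $Q$ times differentiable near $\mathcal B$ and satisfy
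$$\max_{1\le q\le Q}\|f^{(q)}(B)\|\le1,\qquad \|f^{(Q)}(B)-f^{(Q)}(B')\|\le\|B-B'\|_F^{\,s-Q},\qquad B,B'\in\mathcal B .$$
The norms of multilinear forms are those induced by $\|\cdot\|_F$.

Take $D=2Q+2$ and group the classes into pairs $u=0,\dots,Q$. Let $\widehat A^u_l$ be the level-$l$ estimate from pair $u$. The pilot $\bar A$ is the Frobenius projection of $\widehat A^0_0$ onto $\mathcal B$. For $u\ge1$, put $\Delta^u_0=\widehat A^u_0-\bar A$ and $\Delta^u_l=\widehat A^u_l-\widehat A^u_{l-1}$ for $l\ge1$. Our estimator of $f(A)$ is
$$\widehat f=f(\bar A)+\sum_{q=1}^Q\frac1{q!}\sum_{l_1+\dots+l_q\le J}f^{(q)}(\bar A)\big[\Delta^1_{l_1},\dots,\Delta^q_{l_q}\big]. \tag{2.4}$$
The restriction $l_1+\dots+l_q\le J$ is the hyperbolic cross. It keeps the product of the noise-to-signal ratios below $\sqrt p$.

### 2.4 Portfolio selection

Suppose now that (1.1) holds with $k$ factors, and write $\Sigma_U(t)=\sigma^U_t(\sigma_t^U)^\top$. A portfolio is a vector $w$ with $\mathbf 1^\top w=1$. Its spot variance is $R(w)=w^\top\Sigma(1)w$, and the oracle variance is $R^*=\min_wR(w)$. Define
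$$h=\max\Big\{(pK_0)^{-1/(2\delta+1)},\ (pK_0^2)^{-1/(2\delta+2)},\ m^{-1}\Big\}. \tag{2.5}$$
Take $D=3$, $M=\lceil m\min(h,1/K_0)\rceil$, $N=k\lceil hK_0\rceil$ and $t_0=1-6MN/m$. The portfolio is built in two steps.

First, compute the level-0 estimate $\check A$ from the first two classes, using the stamps up to time $t_0$. Let $\bar\Theta$ be the diagonal matrix of its $k$ largest eigenvalues, and let $\bar V$ contain the corresponding orthonormal eigenvectors. Let $\bar\Sigma_U$ be any symmetric matrix computed from the same data, with spectrum in the interval $[c_0,C_0]$ of Assumption 4. One choice is $I_p$. Another is the diagonal matrix with entries
$$p\,(\check A-\bar V\bar\Theta\bar V^\top)_{ii},\quad\text{clipped to }[c_0,C_0]. \tag{2.6}$$

Second, form $\bar Z_1,\dots,\bar Z_N$ from the third class, so that their groups lie in $(t_0,1]$. Put
$$\widehat w=\arg\min\Big\{\sum_{a=1}^N(w^\top\bar Z_a)^2:\ w\in\mathcal S,\ \mathbf 1^\top w=1\Big\},\qquad \mathcal S=\bar\Sigma_U^{-1}\,\mathrm{span}(\mathbf 1,\bar V). \tag{2.7}$$
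The long window thus selects the hedging instruments, and a shorter window sets the $k$ hedge ratios.

## 3 Main theoretical results

### 3.1 Regularity conditions

Fix constants $C_0\ge5$ and $H_\nu\ge1$, $\nu\ge1$.

**Assumption 1.** *The variables $|X_{i,0}|$, $|\mu_{i,t}|$ and $\Sigma_{ii}(t)$ are bounded by $C_0$. For all $i,i',t,t'$ and $\nu$,*
$$\|\Sigma_{ii'}(t)-\Sigma_{ii'}(t')\|_{L^\nu}\le H_\nu|t-t'|^\delta .$$

**Assumption 2.** *The indicators $I_{ij}$ and the noise vectors $\varepsilon_j=(\varepsilon_{ij})_{i\le p}$ are $\mathcal F_{j/m}$-measurable. Let $\mathcal G$ be generated by $X_0$, the Brownian motions and the coefficient processes. Given $\mathcal G$, all the $I_{ij}$ and $\varepsilon_j$ are mutually independent, and*
$$\mathsf P(I_{ij}=1\mid\mathcal G)=\pi_{ij}\ge n/m,\qquad \mathsf E(\varepsilon_j\mid\mathcal G)=0,\qquad \mathsf E(\varepsilon_j\varepsilon_j^\top\mid\mathcal G)\preceq\eta^2I_p,$$
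*where the $\pi_{ij}$ are known constants.*

**Assumption 3.** *$n\le m$ and $\log p\le\min\{n^{1-2\beta},K_0^\gamma\}$.*

The next condition is used only for portfolios. Here $k$ is fixed and $0<c_0\le1/(2\sqrt k)$.

**Assumption 4.** *Model (1.1) holds, and $(F,W^U)$ is a standard Brownian motion. The rows of $\Lambda$ satisfy $\mathsf E\|\Lambda_i(t)-\Lambda_i(t')\|^2\le H_2^2|t-t'|^{2\delta}$. For every $t$, the spectrum of $\Sigma_U(t)$ lies in $[c_0,C_0]$, and the smallest singular value of $p^{-1/2}[\mathbf 1,\Lambda(t)]$ is at least $c_0$.*

**Remark 3.1.** (i) Assumption 1 allows stochastic volatility and leverage, and it implies $A\in\mathcal B$. Assumption 3 allows $p$ to grow exponentially in a power of $n$. The last part of Assumption 4 says that the factors are pervasive and that a fully invested portfolio can hedge them.

(ii) The noise needs only two moments. It may be heteroskedastic and weakly correlated across assets. Unlike Li, Linton and Zhang (2024), we exclude serial correlation and correlation with returns. Some strengthening of their noise condition is unavoidable. If synchronous assets share one factor and one noise sequence, the panel says no more about the factor than a single noisy series.

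(iii) If $\pi_{ij}=\pi_i$, these probabilities need not be known. At the $v$-th trade of asset $i$ after stamp $3m/4$, replace $1/\pi_i$ in (2.2) by the $v$-th waiting time of that asset from the start of the sample, counted in stamps. The bounds below then hold outside an event of probability $2pe^{-cn}$; see Section A.1.

### 3.2 Asymptotic theorems

Throughout, $n\ge n_0$. The positive constants $n_0,c,C$ depend only on $\beta,\delta,s,k$, the constants in the assumptions and, where relevant, the moment order. All $O_P$ statements are uniform over the models considered.

**Proposition 3.1.** *Suppose that Assumptions 1–3 hold, and let $\xi_j=Z_j-X_{j/m}$. Given $\mathcal G$, the errors in different classes are independent, and those in one class are centred and serially uncorrelated. Moreover, $\mathsf E(\xi_j\xi_j^\top\mid\mathcal G)\preceq v_jI_p$ for $\mathcal G$-measurable $v_j$ such that $\|v_j\|_{L^\nu}\le Cm/K_0^2$ for each $\nu$.*

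**Theorem 3.1.** *Suppose that Assumption 3 holds. Let $\mathcal P$ be the class of models satisfying Assumptions 1 and 2. For $s>1$, put*
$$\zeta_1=K^{-\gamma}+K_0^{-s\gamma}.$$

*(i) For every $f\in\mathcal C^s$ and $x\ge1$,*
$$\sup_{\mathcal P}\mathsf P\big(|\widehat f-f(A)|>x\zeta_1\big)\le Cx^{-2/s}.$$

*(ii) There is an $f\in\mathcal C^s$ such that every estimator $\widetilde f$ satisfies*
$$\sup_{\mathcal P}\mathsf P\big(|\widetilde f-f(A)|\ge c\,\zeta_1\big)\ge1/64 .$$
*This holds already for one-factor models with $\Sigma_U=I_p$ and independent Gaussian noise.*

**Remark 3.2.** (i) The rate $K^{-\gamma}$ is available for the whole class $\mathcal C^s$ exactly when $K=O(K_0^s)$. For $\beta=0$, $\delta=1/2$ and $m\ge\sqrt{np}$, this rate is $(np)^{-1/8}$ and the condition is $p=O(n^{s-1})$. The proof also shows that the minimax rate for $A$ itself in Frobenius norm is $K_0^{-\gamma}$, which is $n^{-1/8}$ in this case.

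(ii) If $f$ is smooth only within a fixed distance of $A$, part (i) still holds on the event that $\bar A$ lies within that distance. The complement has probability $O(K_0^{-2\gamma})$. Up to constant multiples, the following functionals are then covered for every $s$, with bounds that do not depend on $p$:

- the spectral moments $\mathrm{tr}(A^q)$, $q\ge2$;
- the value $1/\{\iota^\top(A+\lambda I_p)^{-1}\iota\}$ of the ridge-penalised minimum-variance problem, for fixed $\lambda>0$;
- the cross-sectional variance $\|A\iota\|^2/(\iota^\top A\iota)^2-1$ of betas on the equally weighted index, a quantity of the kind studied by Andersen, Thyrsgaard and Todorov (2021), if the index variance is bounded below;
- any eigenvalue of $A$ separated from the others by a fixed gap, and the quadratic forms of its eigenprojection at unit vectors, by analytic perturbation theory (Kato, 1966).

Each can be estimated at the rate $K^{-\gamma}$ whenever $K$ is at most polynomial in $n$.

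(iii) With $m=n$, the rate cannot be better than $n^{-\gamma}$. Asynchronous trading removes this limit. Cai and Yuan (2011) find a similar contrast between common and independent designs for the mean of functional data.

We turn to portfolios. With $h$ as in (2.5), put
$$\zeta_2=h^{2\delta}\asymp(pK_0)^{-2\delta/(2\delta+1)}+(pK_0^2)^{-\delta/(\delta+1)}+m^{-2\delta}.$$

**Theorem 3.2.** *Suppose that Assumptions 1–4 hold and that $n,p\to\infty$. Then $R^*\asymp1/p$.*

*(i) If $\|\bar\Sigma_U-\Sigma_U(1)\|_s=O_P(\zeta_U)$, then*
$$R(\widehat w)-R^*=O_P\big(\zeta_2+p^{-2}+\zeta_U^2/p\big).$$
*If $\Sigma_U(1)$ is diagonal and $\bar\Sigma_U$ is given by (2.6), then $R(\widehat w)-R^*=O_P(\zeta_2+p^{-2})$.*

*(ii) For every portfolio $\widetilde w$ computed from the data, there is a model satisfying the assumptions, with $\Sigma_U=I_p$, in which*
$$\mathsf P\big(R(\widetilde w)-R^*\ge c\,\zeta_2\big)\ge1/4 .$$

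Since $p^{-2}\le\zeta_2$ when $p\ge K_0^{\delta/(1+\delta)}$, the minimax excess variance over models with diagonal $\Sigma_U$ has order $\zeta_2$ in that range.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, the following hold.*

*(i) Over models with diagonal $\Sigma_U$, there is a portfolio with $R(\widetilde w)/R^*\to1$ uniformly in probability if and only if $p=o\big(n^{(1+2\beta)\delta}\big)$.*

*(ii) Over all the models, without sparsity of $\Sigma_U$, the minimax order of $R(\widetilde w)$ is*
$$p^{-1}+\big(p\,n^{1+2\beta}\big)^{-\delta/(1+\delta)}+m^{-2\delta}.$$

**Remark 3.3.** For $\beta=0$ and $\delta=1/2$, the best attainable variance has order $1/p$ up to $p\asymp\sqrt n$. It then has order $(np)^{-1/3}$ until it reaches the floor $1/m$. The obstacle is a recent common shift in the loadings, and it is present even when $\Sigma_U$ is known. For comparison, the squared error $n^{-1/4}$ of the best matrix estimate is smaller than $1/p$ only up to $p\asymp n^{1/4}$.

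## 4 Conclusion

Smooth risk measures and hedged portfolios can be learned much more accurately than the spot volatility matrix that defines them. We have obtained matching upper and lower bounds for both tasks, together with the thresholds in smoothness and dimension at which the rates change. The results concern a single time point and exogenous noise, and the tuning parameters depend on $\beta$ and $\delta$. We have not addressed adaptive tuning, efficient constants or finite-sample performance.

## Appendix A: Proofs of the main theoretical results

### A.1 Proof of Proposition 3.1

We use only that the pairs $(I_{ij},\omega_{ij})$ are independent, that $\mathsf E\omega_{ij}=1$, and that $\mathsf E\omega_{ij}^2\le2m/n$. By (2.2),
$$\xi_{ij}=(\omega_{ij}-1)(X_{i,j/m}-Y^-_{ij})+\omega_{ij}\varepsilon_{ij}.$$
This is centred given $\mathcal G$ and the earlier stamps. Apart from $X$, it involves only the class of $j$. The first assertions follow.

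The first term has a diagonal conditional covariance matrix and is uncorrelated with the second. The second has covariance at most $\eta^2\,\mathrm{diag}(\mathsf E\omega_{ij}^2)$. We may therefore take
$$v_j=\frac{2m}n\Big(\eta^2+\max_iS_{ij}\Big),\qquad S_{ij}=\mathsf E\big[(X_{i,j/m}-Y^-_{ij})^2\mid\mathcal G\big].$$
Let $q_{j'}$ be the probability that $Y^-_{ij}$ comes from stamp $j'$, and let $q_\emptyset$ be the probability that there is no earlier trade in the class. Then
$$S_{ij}\le\eta^2+\sum_{j'}q_{j'}(X_{i,j/m}-X_{i,j'/m})^2+q_\emptyset X_{i,j/m}^2 .$$
Comparison with a geometric variable gives $\sum q_{j'}(j-j')/m\le D/n$ and $q_\emptyset\le e^{2-n/(4D)}\le C/n$.

The martingale part of $X_i$ has sub-Gaussian increments. Hence $\|(X_{i,t}-X_{i,t'})^2\|_{L^\nu}\le C\nu|t-t'|$ and $\|S_{ij}\|_{L^\nu}\le\eta^2+C\nu/n$, with $C$ free of $\nu$. Taking $\nu'=\nu+\log p$ and using Assumption 3,
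$$\big\|\max_iS_{ij}\big\|_{L^\nu}\le p^{1/\nu'}\max_i\|S_{ij}\|_{L^{\nu'}}\le C\eta^2 .$$
Since $\eta^2/n=K_0^{-2}$, the proposition follows. ∎

For Remark 3.1(iii), continue the indicators of the first half of the sample by fictitious independent trials. This gives each asset an infinite sequence of independent geometric waiting times, independent of the second half. The resulting weights have the three properties used above. They agree with the feasible weights unless some asset trades more often in the last quarter than in the first half. By Chernoff's bound, this has probability at most $2pe^{-cn}$.

### A.2 Proof of Theorem 3.1

**Upper bound.** Projection onto the convex set $\mathcal B$ cannot increase the distance to $A$. By Lemma B.1,
$$\mathsf E\|\bar A-A\|_F^2\le Cr_0^2 . \tag{A.1}$$
The remainder in the Taylor expansion of $f(A)$ about $\bar A$, to order $Q$, is at most $\|\bar A-A\|_F^s$. It exceeds $xK_0^{-s\gamma}/2$ with probability at most $Cx^{-2/s}$. It therefore suffices to prove that, for $T=f^{(q)}(\bar A)$ and $q\le Q$,
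$$\Big\|\sum_{l_1+\dots+l_q\le J}T[\Delta^1_{l_1},\dots,\Delta^q_{l_q}]-T[A-\bar A,\dots,A-\bar A]\Big\|_{L^2}\le Cr_J, \tag{A.2}$$
because $r_J\le CK^{-\gamma}$.

Put $E^u_l=\widehat A^u_l-A$ and $E^u_{-1}=0$. Then
$$\Delta^u_l=1_{\{l=0\}}(A-\bar A)+(E^u_l-E^u_{l-1}).$$
Expand by multilinearity. The term with $A-\bar A$ in every position cancels in (A.2). The other terms are indexed by the nonempty set $U$ of positions that contain a difference $E^u_l-E^u_{l-1}$. Outside $U$ the level is zero and the argument is $A-\bar A$, whose norm is at most $2C_0$.

Fix $U$ and choose $u_0\in U$. The sum over $l_{u_0}$ telescopes to $E^{u_0}_{J-l'}$, where $l'$ is the sum of the other levels. Split each remaining difference into its two terms. We obtain at most $(2J+2)^{|U|-1}$ terms. Each is a bounded multilinear form evaluated at matrices $E^u_{l_u}$, $u\in U$, with
$$J-|U|+1\le\sum_{u\in U}l_u\le J .$$
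By Lemma B.2 and the right-hand inequality, each term has $L^2$ norm at most $C\prod_{u\in U}r_{l_u}$. By the left-hand inequality, this is at most $Cr_0^{|U|-1}r_J$. The total for $U$ is thus at most $Cr_J\{(J+1)r_0\}^{|U|-1}$. Finally,
$$(J+1)r_0\le C(1+\log p)K_0^{-\gamma}\le C$$
by Assumption 3. This proves (A.2) and part (i). For the local version in Remark 3.2(ii), multiply $T$ by the indicator of the event stated there.

**Lower bound.** In all lower bounds we take $X_0=0$, $\mu=0$, $\Sigma_U=I_p$, $\pi_{ij}=n/m$ and independent $N(0,\eta^2)$ noise. The loadings are deterministic. For a window length $\ell$ and a small constant $c_1$, put
$$\phi(t)=c_1\ell^\delta\,\psi\big((t-1+\ell)_+/\ell\big), \tag{A.3}$$
where $\psi(x)=x$ unless stated otherwise. The $\delta$-Hölder constant of $\phi$ is at most $Cc_1$, so the models below satisfy the assumptions. Revealing additional variables can only increase a Kullback–Leibler divergence. We use the notation of Lemma B.3, and standard testing inequalities as stated in Tsybakov (2009, Chapter 2).

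*The term $K^{-\gamma}$.* Take $\ell=K^{-1/(2\delta+1)}$ and $\Lambda(t)=\{1+\theta\phi(t)\}^{1/2}\mathbf 1$, with $\theta\in\{0,1\}$. Reveal the idiosyncratic processes and condition on the trading times. After subtracting the idiosyncratic components, the pooled prices are centred Gaussian with covariance $\Gamma+\theta\mathcal H\phi\mathcal H^*$.

Let $\lambda_j$ be the eigenvalues of $\Gamma^{-1/2}\mathcal H\phi\mathcal H^*\Gamma^{-1/2}$. They lie in $[0,\phi(1)]$, and their sum is at most $\phi(1)\mathcal T$. The conditional divergence is
$$\tfrac12\sum_j\{\lambda_j-\log(1+\lambda_j)\}\le\tfrac14\sum_j\lambda_j^2\le\tfrac14\phi(1)^2\mathcal T .$$
By Lemma B.3 with $p'=p$, its mean is at most $c_1^2\ell^{2\delta+1}K=c_1^2$. The functional $f(B)=\iota^\top B\iota$ belongs to $\mathcal C^s$, and its two values differ by $c_1K^{-\gamma}$. Le Cam's two-point inequality gives the bound $cK^{-\gamma}$ with probability at least $1/4$.

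*The term $K_0^{-s\gamma}$.* For $p<32$ this term is at most $CK^{-\gamma}$, so let $p\ge32$. We adapt the method of Nemirovski (2000). By the Varshamov–Gilbert lemma, there is a set $\Theta\subset\{0,1\}^p$ with at least $2^{p/8}$ elements and pairwise Hamming distances at least $p/8$. Take $\ell=K_0^{-1/(2\delta+1)}$ and $\Lambda_i(t)=1+\theta_i\phi(t)$, with $\theta\in\Theta$.

Given $F$ and the trading times, the assets are independent and Gaussian. Asset $i$ has the covariance $\Gamma$ formed from its own trading times. Changing $\theta_i$ shifts its mean by $(\int_0^{t_j}\phi\,dF)_j$, a vector with covariance $\mathcal H\phi^2\mathcal H^*$. The resulting divergence has mean
$$\tfrac12\mathsf E\,\mathrm{tr}(\Gamma^{-1}\mathcal H\phi^2\mathcal H^*)\le\tfrac12c_1^2\ell^{2\delta}\,\mathsf E\mathcal T. \tag{A.4}$$
By Lemma B.3 with $p'=1$, this is at most $2c_1^2$. All pairwise divergences are therefore at most $2c_1^2p$. For $c_1\le1/10$, Fano's inequality shows that every estimator of $\theta$ errs with average probability at least $1/2$.

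The inequality $\|xx^\top-yy^\top\|_F^2\ge\frac12\|x-y\|^2\|x+y\|^2$ shows that the matrices $A_\theta$ are at least $2\varrho$ apart, where $\varrho=\phi(1)/4$. Choose a smooth function $\varphi$ with $\varphi(0)=1$ that vanishes on $[1/2,\infty)$, and define
$$f_i(B)=c_2\varrho^s\sum_{\theta\in\Theta}\theta_i\,\varphi\big(\|B-A_\theta\|_F^2/\varrho^2\big),\qquad i=1,\dots,p .$$
The summands have disjoint supports, so $\|f_i^{(q)}\|\le Cc_2\varrho^{s-q}$ for $q\le Q+1$, with $C$ free of $p$. Interpolating between the orders $Q$ and $Q+1$ shows that $f_i\in\mathcal C^s$ for small $c_2$. Also, $f_i(A_\theta)=c_2\varrho^s\theta_i$.

Suppose that each $f_i$ had an estimator whose error reaches $c_2\varrho^s/2$ with probability less than $1/64$ under every $\theta$. Rounding would estimate $\theta$ with mean Hamming error less than $p/64$. The nearest element of $\Theta$ would then be correct with probability greater than $3/4$, a contradiction. Some $f_i$ thus satisfies the bound $cK_0^{-s\gamma}$, and part (ii) follows by choosing the larger of the two terms. ∎

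The same two families, together with (A.1), give the matrix rate stated in Remark 3.2(i).

### A.3 Proof of Theorem 3.2

For part (i), multiply all portfolios by $\sqrt p$, so that $\iota^\top w=1$ and $R(w)=w^\top Aw$. Put
$$L=\Lambda(1)/\sqrt p,\quad L_0=\Lambda(t_0)/\sqrt p,\quad \Omega=\Sigma_U(1),\quad \Phi=[\iota,L],\quad\Phi_0=[\iota,L_0].$$
Thus $A=LL^\top+\Omega/p$. By construction, $1-t_0\le Ch\le CK_0^{-1/(2\delta+1)}$, and $\|L-L_0\|_F=O_P(h^\delta)$.

*Step 1: the oracle.* By Assumption 4, some portfolio with $\|w\|\le1/c_0$ satisfies $L^\top w=0$. Hence $c_0/p\le R^*\le C/p$, and the oracle $w^*$ has bounded norm. The first-order condition $Aw^*=R^*\iota$ can be written as
$$\Omega w^*=\Phi y^*,\qquad y^*=p\,\big(R^*,\,-w^{*\top}L\big)^\top. \tag{A.5}$$
It follows that $\|y^*\|\le C$ and $\|L^\top w^*\|\le C/p$. It also follows that, for every portfolio,
$$R(w)-R^*=(w-w^*)^\top A(w-w^*). \tag{A.6}$$

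*Step 2: the space $\mathcal S$.* By Lemma B.1,
$$\varrho:=\|\check A-LL^\top\|_s=O_P(r_0+p^{-1}).$$
By Weyl's inequality, the eigenvalues of $\check A$ beyond the $k$-th lie in $[-\varrho,\varrho]$. Therefore $\|(I_p-\bar V\bar V^\top)LL^\top\|_s\le2\varrho$, and $\bar\Phi=[\iota,\bar V\bar V^\top L]$ satisfies $\|\bar\Phi-\Phi\|_s\le C\varrho$.

The columns of $\bar\Sigma_U^{-1}\bar\Phi$ lie in $\mathcal S$. Both $\Phi^\top\bar\Sigma_U^{-1}\bar\Phi$ and $\Phi_0^\top\bar\Sigma_U^{-1}\bar\Phi$ equal $\Phi^\top\bar\Sigma_U^{-1}\Phi+o_P(1)$, and $\dim\mathcal S\le k+1$. With probability tending to one, the maps $w\mapsto\Phi^\top w$ and $w\mapsto\Phi_0^\top w$ are therefore bijections from $\mathcal S$ to $\mathbb R^{k+1}$ with bounded inverses.

Define $w_1,w_0\in\mathcal S$ by $\Phi^\top w_1=\Phi^\top w^*$ and $\Phi_0^\top w_0=(1,0,\dots,0)^\top$. Let $\zeta_\star$ be such that $\|(\bar\Sigma_U-\Omega)w^*\|=O_P(\zeta_\star)$; we may take $\zeta_\star=\zeta_U$. By (A.5), the element $\bar\Sigma_U^{-1}\bar\Phi y^*$ of $\mathcal S$ is within $O_P(\zeta_\star+r_0+p^{-1})$ of $w^*$. By the bounded inverse, so is $w_1$. Since $L^\top(w_1-w^*)=0$, (A.6) gives
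$$R(w_1)-R^*=O_P\big((\zeta_\star^2+r_0^2+p^{-2})/p\big). \tag{A.7}$$
Applying the bounded inverse to $\Phi^\top(w_1-w_0)$ gives
$$\|w_1-w_0\|=O_P(h^\delta+p^{-1}). \tag{A.8}$$

*Step 3: the hedge ratios.* Let the columns of $T$ be an orthonormal basis of $\mathcal S\cap\iota^\perp$. The singular values of $L_0^\top T$ are bounded away from zero. Set $w_0$ and $T$ to zero off the event that the inverse associated with $\Phi_0$ is bounded. They are then bounded and $\mathcal F_{t_0}$-measurable, and given $\mathcal G$ they are independent of the third class.

Put $b=M/m$ and $\vartheta=\int g_a^2\,dt\asymp b$. Write
$$z_a:=\frac{\bar Z_a}{\sqrt{p\vartheta}}=L_0\chi_a+d_a+e_a,\qquad \chi_a=\vartheta^{-1/2}\int g_a\,dF .$$
Here $d_a$ contains the drift and the change in the loadings since $t_0$, and $e_a$ contains the idiosyncratic return and the pre-averaged error $\bar\xi_a$. The $\chi_a$ are independent $N(0,I_k)$ vectors, and $\mathsf E\|d_a\|^2\le C(h^{2\delta}+b)\le Ch^{2\delta}$.

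Let $x$ be $w_0$ or a column of $T$, and put $\varsigma^2=\{1+(bK_0)^{-2}\}/p$. Then
$$\mathsf E(x^\top e_a)^2\le C\varsigma^2,\qquad \mathsf E\Big\|\sum_a\chi_a\,x^\top e_a\Big\|^2\le CN\varsigma^2. \tag{A.9}$$
For the idiosyncratic part, the summands are martingale differences because integrals against $F$ and $W^U$ are orthogonal. Their second moments are $O(1/p)$ because $\|\Sigma_U\|_s\le C_0$. For the part involving $\bar\xi_a$, condition on $\mathcal G$ and the pilot, and use Proposition 3.1 and (B.1).

If $hK_0\ge1$, then $\varsigma^2\le2/p$ and $\varsigma^2/N\le2/(pK_0h)$. Otherwise $\varsigma^2\le2/(pK_0^2h^2)$. In both cases, (2.5) gives
$$\varsigma^2/N\le Ch^{2\delta},\qquad \varsigma^2\le C(p^{-1}+h^{2\delta}). \tag{A.10}$$

Let $\mathbf Z$ and $\Xi$ have rows $z_a^\top$ and $\chi_a^\top$. By (A.9),
$$N^{-1/2}\mathbf ZT=N^{-1/2}\Xi L_0^\top T+O_P(h^\delta+\varsigma),$$
and the last term is $o_P(1)$. Since $\Xi$ is a standard Gaussian matrix, the reciprocal of the smallest singular value of $N^{-1/2}\Xi$ is $O_P(1)$, uniformly in $N\ge k$. Thus $(N^{-1}T^\top\mathbf Z^\top\mathbf ZT)^{-1}=O_P(1)$.

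Because $L_0^\top w_0=0$, the entries of $\mathbf Zw_0$ are $w_0^\top(d_a+e_a)$. By (A.9), (A.10) and the Cauchy–Schwarz inequality,
$$N^{-1}T^\top\mathbf Z^\top\mathbf Zw_0=O_P\big(h^\delta+\varsigma/\sqrt N+\varsigma^2\big)=O_P(h^\delta+p^{-1}).$$
The normal equations of (2.7) give
$$\widehat w-w_0=-T(T^\top\mathbf Z^\top\mathbf ZT)^{-1}T^\top\mathbf Z^\top\mathbf Zw_0=O_P(h^\delta+p^{-1}).$$
Combine this with (A.6)–(A.8), $\|A\|_s\le C_0$ and $r_0^2/p\le(pK_0)^{-2\gamma}\le\zeta_2$. We obtain
$$R(\widehat w)-R^*=O_P\big(\zeta_2+p^{-2}+\zeta_\star^2/p\big). \tag{A.11}$$

*Step 4: diagonal $\Omega$.* Let $y_i^\top$ and $\tilde y_i^\top$ be the $i$-th rows of $\sqrt p\,\check A\bar V$ and $\sqrt p\,LL^\top\bar V$. Put $\tilde\Theta=\bar V^\top LL^\top\bar V$. With probability tending to one, $\bar\Theta$ and $\tilde\Theta$ have bounded inverses, and
$$p(\bar V\bar\Theta\bar V^\top)_{ii}=y_i^\top\bar\Theta^{-1}y_i,\qquad \|\Lambda_i(1)\|^2=\tilde y_i^\top\tilde\Theta^{-1}\tilde y_i .$$
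Moreover, $\|\tilde y_i\|\le C$, $\|\bar\Theta-\tilde\Theta\|_s\le\varrho$ and $p^{-1}\sum_i\|y_i-\tilde y_i\|^2\le k\varrho^2$. Clipping keeps each error bounded, so
$$|(\bar\Sigma_U-\Omega)_{ii}|\le C\big(|p\check A_{ii}-\Sigma_{ii}(1)|+\|y_i-\tilde y_i\|+\varrho\big).$$
The first term has $L^2$ norm at most $Cr_0$, by Lemma B.1 applied to asset $i$ alone. By (A.5), $|w_i^*|\le C/\sqrt p$. We may thus take $\zeta_\star=r_0+p^{-1}$ in (A.11), which completes part (i).

*Lower bound.* We return to portfolios with $\mathbf 1^\top w=1$. For $p\ge4k$, choose $a_1,\dots,a_k\in\{0,\pm1\}^p$ with disjoint supports, zero sums and squared norms $p_1\ge\max\{2,p/(2k)\}$. Define $\phi$ by (A.3) with $\ell=h$ and $\psi(x)=x(3x-2)$. Note that $\psi(1)=1$, $|\psi|\le1$ and $\int_0^1\psi=0$. Take
$$\Lambda(t)=\big[a_1+\theta\phi(t)\mathbf 1,\ a_2,\dots,a_k\big],\qquad\theta=\pm1 .$$
Both models satisfy the assumptions for small $c_1$. For a portfolio with $a_1^\top w=x$,
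$$R(w)\ge\{x+\theta\phi(1)\}^2+p^{-1}+x^2/p_1,$$
with equality when $w\in\mathrm{span}(\mathbf 1,a_1)$. Therefore
$$R(w)-R^*\ge\Big\{x+\theta\phi(1)\frac{p_1}{p_1+1}\Big\}^2 .$$
An excess variance below $\{2\phi(1)/3\}^2=4c_1^2\zeta_2/9$ would make the sign of $x$ identify $\theta$. It remains to show that the two laws have total variation distance at most $1/2$.

If $h=1/m$, the integral of $\Sigma(t)$ over each grid cell does not depend on $\theta$, because $\int\phi=0$. The two laws then coincide. Otherwise $h$ equals one of the first two terms in (2.5). Reveal $F$ and argue as in (A.4), with the shift doubled. By Lemma B.3, the divergence is at most
$$8c_1^2\,p\,h^{2\delta}\min\{K_0h,(K_0h)^2\}\le8c_1^2 .$$
Pinsker's inequality finishes the proof for $c_1\le1/4$. ∎

**Proof of Corollary 3.1.** With $x=p/K_0^{2\delta}$,
$$p\,\zeta_2=\max\{x^{1/(2\delta+1)},\ x^{1/(\delta+1)},\ p\,m^{-2\delta}\},$$
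and the last entry is at most $x$. Hence $p\zeta_2\to0$ exactly when $x\to0$, which gives (i). For (ii), take $\bar\Sigma_U=I_p$ and $\zeta_U=1$, and note that $x^{1/(2\delta+1)}\le\max\{1,x^{1/(\delta+1)}\}$. ∎

## Appendix B: Technical lemmas and proofs

**Lemma B.1.** *Suppose that Assumptions 1–3 hold. Then $\widehat A_l-A=E_{l,0}+E_{l,1}+E_{l,2}$, and there are $\mathcal G$-measurable variables $\alpha_{l,d}\ge0$ such that, for $d=0,1,2$, each $\nu$ and every fixed matrix $G$,*
$$\|\alpha_{l,d}\|_{L^\nu}\le Cr_l2^{ld},\qquad \mathsf E\big(\|E_{l,d}\|_F^2\mid\mathcal G\big)\le\alpha_{l,d}^2,\qquad \mathsf E\big(\langle G,E_{l,d}\rangle^2\mid\mathcal G\big)\le p^{-d}\alpha_{l,d}^2\|G\|_F^2 .$$
*The result for $l=0$ also holds for $\check A$.*

**Proof.** We first record two facts for general $M$, with $b=M/m$. The $v$-th interval in $g_a$ and the $v'$-th interval in $g'_a$ overlap in a length between $(M-|v-v'|)/m$ and $DM/m$. Averaging gives $2b/3\le\vartheta\le Db$, and the same holds when $g'_a=g_a$.

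Next, write $\bar Z_a=\bar X_a+\bar\xi_a$, with $\bar X_a=\int g_a\,dX$. By Proposition 3.1, the $\bar\xi_a$ are centred and uncorrelated given $\mathcal G$, and
$$\mathsf E(\bar\xi_a\bar\xi_a^\top\mid\mathcal G)\preceq\bar v_aI_p,\qquad \|\bar v_a\|_{L^\nu}\le C/(bK_0^2), \tag{B.1}$$
where $\bar v_a$ is $M^{-2}$ times the sum of the $v_j$ in the group.

At level $l$ we have $b\asymp(2^lK_0)^{-1}$, because $2^lK_0\le m$. Hence $N^{-1/2}\asymp r_l$ and $\|\bar v_a\|_{L^\nu}\le Cb4^l$. The window has length $2DNb\asymp r_l^{1/\delta}$, so it lies in $(3/4,1]$ for $n\ge n_0$. Symmetrisation does not increase Frobenius norms, and we may ignore it. Let $E_{l,d}$ collect the terms of degree $d$ in $(\bar\xi,\bar\xi')$, with $A$ subtracted from the term of degree zero.

*Degree zero.* The drift contributes $O(b^{3/2})$ in $L^\nu$ to $\bar X_{ai}\bar X'_{ai'}$. The product of the martingale parts, minus $\int g_ag'_a\Sigma_{ii'}\,dt$, is a martingale difference in $a$ with $L^\nu$ norm $O(b)$. By Burkholder's inequality and Assumption 1, each entry of $pE_{l,0}$ has $L^\nu$ norm at most
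$$C\{b^{1/2}+N^{-1/2}+(Nb)^\delta\}\le Cr_l .$$
Take $\alpha_{l,0}=\|E_{l,0}\|_F$ and apply Minkowski's inequality. For $\check A$, ending the window at $t_0$ adds $C(1-t_0)^\delta\le Cr_0$.

*Degree one.* Consider $E=(pN\vartheta)^{-1}\sum_a\bar\xi_a\bar X_a'^\top$, and put
$$\alpha^2=(N\vartheta)^{-2}\sum_a\bar v_a\|\bar X'_a\|^2/p .$$
The summands of $E$ are conditionally uncorrelated. By (B.1),
$$\mathsf E\big(\|\bar\xi_a\|^2\mid\mathcal G\big)\le p\,\bar v_a,\qquad \mathsf E\big[(\bar\xi_a^\top G\bar X'_a)^2\mid\mathcal G\big]\le\bar v_a\|G\|_F^2\|\bar X'_a\|^2 .$$
These give the two conditional bounds. Since $\|\bar X'_a\|^2/p$ has all moment norms of order $b$, we have $\|\alpha^2\|_{L^\nu}\le C4^l/N$. The other term of degree one is treated in the same way and is uncorrelated with $E$.

*Degree two.* Here $E_{l,2}=(pN\vartheta)^{-1}\sum_a\bar\xi_a\bar\xi_a'^\top$. The two classes are conditionally independent, so the summands are uncorrelated and
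$$\mathsf E\big[(\bar\xi_a^\top G\bar\xi'_a)^2\mid\mathcal G\big]\le\bar v_a\bar v'_a\|G\|_F^2,\qquad \mathsf E\big(\|\bar\xi_a\|^2\|\bar\xi'_a\|^2\mid\mathcal G\big)\le p^2\bar v_a\bar v'_a .$$
Take $\alpha_{l,2}^2=(N\vartheta)^{-2}\sum_a\bar v_a\bar v'_a$. Its $L^\nu$ norm is at most $C16^l/N$. ∎

**Lemma B.2.** *Suppose that Assumptions 1–3 hold. Let $U\subset\{1,\dots,Q\}$ be nonempty. Let $T$ be a $|U|$-linear form of norm at most one that is measurable with respect to $\mathcal G$ and $\bar A$. If $\sum_{u\in U}l_u\le J$, then*
$$\big\|T[(\widehat A^u_{l_u}-A)_{u\in U}]\big\|_{L^2}\le C\prod_{u\in U}r_{l_u}.$$

**Proof.** Decompose each argument as in Lemma B.1. Consider the term with degrees $(d_u)$, and let $d=d_{u_0}$ be the largest of them. Given $\mathcal G$, the arguments are independent of each other and of $\bar A$.

Condition also on $\bar A$ and on all arguments except the one in position $u_0$. The term then has the form $\langle G,E^{u_0}_{l_{u_0},d}\rangle$, where $\|G\|_F$ is at most the product of the norms of the other arguments. Apply the last bound of Lemma B.1 to this inner product, and the second bound to the other arguments. The second moment given $\mathcal G$ is at most $p^{-d}\prod_u(\alpha^u_{l_u,d_u})^2$. By Hölder's inequality, the $L^2$ norm is at most
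$$C\,p^{-d/2}\prod_ur_{l_u}2^{l_ud_u}\le C\Big(\frac{2^{\sum_ul_u}}{\sqrt p}\Big)^{d}\prod_ur_{l_u}.$$
The ratio in brackets is at most $2^J/\sqrt p\le1$. ∎

**Lemma B.3.** *Let $t_1,t_2,\dots$ be the trading times, with multiplicity, of $p'$ assets with $\pi_{ij}=n/m$. For $g\in L^2[0,1]$, put $(\mathcal Hg)_j=\int_0^{t_j}g$, and let $\Gamma=\mathcal H\mathcal H^*+\eta^2I$. For $1/m\le\ell\le1$, let $\Pi_\ell$ be multiplication by the indicator of $(1-\ell,1]$, and put*
$$\mathcal T=\mathrm{tr}(\Gamma^{-1}\mathcal H\Pi_\ell\mathcal H^*).$$
*Then, with $K'=\sqrt{p'}K_0$,*
$$\mathsf E\mathcal T\le4\min\{m\ell,\ K'\ell,\ (K'\ell)^2\}.$$

**Proof.** For any orthogonal projection $\Pi$, we have $\mathcal H\Pi\mathcal H^*\preceq\Gamma$, and hence $\mathrm{tr}(\Gamma^{-1}\mathcal H\Pi\mathcal H^*)\le\mathrm{rank}(\mathcal H\Pi)$. The window contains at most $2m\ell$ stamps, so $\mathcal T\le2m\ell$.

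Let $n'$ be the number of trades in the window. Then $\eta^{-2}\mathsf En'\le2K'^2\ell$. Since $\Gamma\succeq\eta^2I$,
$$\mathcal T\le\eta^{-2}\sum_j\|\Pi_\ell1_{[0,t_j]}\|^2\le\eta^{-2}n'\ell,$$
and so $\mathsf E\mathcal T\le2(K'\ell)^2$. This settles the case $K'\ell\le1$.

If $K'\ell>1$, cut the window into $B=\lceil K'\ell\rceil$ equal intervals. Let $\Pi$ project onto the functions that are constant on each interval and zero outside the window. The quantity $\|(\Pi_\ell-\Pi)1_{[0,t_j]}\|^2$ vanishes for trades before the window, and is at most $\ell/B$ for the others. Apply the rank bound to $\Pi$ and the bound $\Gamma\succeq\eta^2I$ to $\Pi_\ell-\Pi$. This gives $\mathsf E\mathcal T\le B+2K'^2\ell^2/B\le4K'\ell$. ∎
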